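\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{claim}{Claim}

\renewcommand{\phi}{\varphi}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Koz}{\mathbf{Koz}}
\newcommand{\St}{\mathbf{St}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\all}{\mathsf{A}}
\newcommand{\some}{\mathsf{E}}
\newcommand{\cfg}{\mathsf{c}}
\newcommand{\mM}{\mathfrak{M}}
\newcommand{\mH}{\mathfrak{H}}
\def\labelitemi{--}

\title{Completeness transfer for modal fixpoint logics with stage induction: Sahlqvist axioms of width one and fusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two generic Kripke completeness results for axiomatic extensions of the full modal mu-calculus, with or without converse. Both concern a finitary system that extends Kozen's with variables for the stages of fixpoint iterations and an induction scheme for these stages. First, the system is complete over every finite set of Sahlqvist implications of width at most one, which have at most one diamond in the antecedent and an existential consequent. Second, its completeness is preserved by fusions of arbitrary logics, and so is decidability of validity. We also show that without stages the Kozen-Park induction rule is incomplete for an axiom of width one, and that axioms of width two can make validity $\Pi^1_1$-hard even if the base logic admits filtration. Both failures occur for flat disjunctive connectives of the kind studied by Santocanale, Venema and Enqvist.
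\end{abstract}

\section{Introduction}

Temporal, dynamic and epistemic logics usually combine two ingredients. The first is a supply of operators defined as least or greatest fixpoints, such as iteration in $\mathtt{PDL}$, the until operators of $\mathtt{CTL}$ or common knowledge. All of these belong to the modal $\mu$-calculus \cite{kozen}. The second is a \emph{base logic}, whose axioms say that the accessibility relations are transitive, dense, converse to one another, and so on. Taken separately, each ingredient has a satisfactory completeness theory. Walukiewicz \cite{walu} proved that the pre-fixpoint axiom and the Kozen-Park induction rule
$$\phi(\mu x.\phi(x))\rightarrow\mu x.\phi(x)\qquad\qquad\frac{\phi(\gamma)\rightarrow\gamma}{\mu x.\phi(x)\rightarrow\gamma}$$
are complete over the class of all frames, and Sahlqvist's theorem \cite{sahl} covers a large syntactic class of base logics.

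Much less is known about the combination. Enqvist \cite{enqvist}, whose paper is our starting point, draws attention to the lack of anything like Sahlqvist's theorem for fixpoint logics. Building on work of Santocanale and Venema \cite{sv}, he treats one pair of Sahlqvist axioms, those for the converse modality, together with flat disjunctive fixpoint connectives. Complete cyclic calculi have since been found for the full two-way $\mu$-calculus \cite{aelmv,kv}, and Kozen's system has been extended to nominals and the universal modality \cite{tamura}.

The results that cover whole families of base logics are restricted in other ways. The Sahlqvist theorem of Bezhanishvili and Hodkinson \cite{bh} concerns descriptive frames, in which fixpoints are computed among the admissible sets only. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{bbf} obtain Kripke completeness for canonical cofinal subframe logics of one weakly transitive relation. Aceto et al.\ \cite{aceto} study complexity and tableaux for the familiar epistemic frame conditions. Closest to our aim is the theorem of Kikot, Shapirovsky and Zolin \cite{ksz} that completeness survives the addition of transitive closure when the base logic admits definable filtration. Rooduijn and Venema \cite{rv} extended this approach to the continuous fragment of the $\mu$-calculus, which excludes formulas as simple as $\mu x.\Box x$.

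In this paper we prove transfer theorems for the full $\mu$-calculus and the standard Kripke semantics. They concern a finitary system $\St$ in which proofs may mention approximants $\mu^\kappa x.\phi$ and argue by induction on the stage $\kappa$. Explicit approximants are not our invention: they appear in \cite{dg}, are combined with such an induction principle in \cite{sd}, and are related to the ordinal annotations of \cite{aelmv}. Completeness always refers to ordinary $\mu$-calculus formulas. Our results are the following.
\begin{itemize}
\item $\St$ is Kripke complete over every finite set of Sahlqvist implications with at most one diamond in the antecedent and an existential consequent (Theorem \ref{t:main}). We say that these have \emph{width} at most one. They may themselves contain fixpoints, so their frame classes need not be elementary.
\item Kripke completeness of $\St$ is preserved by fusions, whatever the axioms of the two components are. So is decidability of validity (Theorem \ref{t:fusion}). This is an analogue of the transfer theorems of Kracht and Wolter \cite{kw} and Fine and Schurz \cite{fs}, in a language where one fixpoint may mix the modalities of both components.
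\item Theorem \ref{t:main} is false for Kozen's system, even for a flat disjunctive formula (Theorem \ref{t:park}). So a stronger induction principle is needed.
\item With two diamonds in the antecedent, validity can be $\Pi^1_1$-hard, so that no recursively enumerable system is complete (Theorem \ref{t:two}). It is well known that grid-like frames cause this kind of hardness \cite{harel}. The point here is that the base logic admits definable filtration, so the transfer theorems of \cite{ksz,rv} do not extend to flat disjunctive connectives.
\end{itemize}

The completeness proofs start from a Henkin model, in which the stages are linearly ordered but only the definable sets of stages are known to have least elements. We cut this model into pieces and glue copies of them along a tree, in such a way that the stages become ordinals. Stage induction is used to show that a strategy for doing this exists in a certain finite game.

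We assume familiarity with modal logic \cite{brv} and with the basic theory of the $\mu$-calculus and infinite games \cite{gtw}.

\section{Modal fixpoint logics with Sahlqvist axioms}

\subsection{Syntax and semantics}

Fix a finite set $\Act$ of actions. The \emph{pure formulas} are those of the modal $\mu$-calculus:
$$\phi:=\bot\mid\top\mid p\mid\neg\phi\mid\phi\vee\phi\mid\phi\wedge\phi\mid\dia a\phi\mid[a]\phi\mid\mu x.\phi\mid\nu x.\phi$$
where $p,x$ are propositional variables, $a\in\Act$, and $x$ occurs only positively in $\phi$. They have the usual semantics in models $(W,(R_a)_{a\in\Act},V)$. Given a set $L$ of pure formulas, an \emph{$L$-frame} is a frame validating all members of $L$, and a formula is \emph{$L$-valid} if it is valid on all $L$-frames.

A pure formula is \emph{normal} if negation is applied to free variables only, no variable is bound twice, and no variable is both free and bound. Truth of a normal formula is decided by the evaluation game on pairs of a point and a subformula. Eloise moves at disjunctions and diamonds, Abelard moves at conjunctions and boxes, and from a binder or its variable the play passes to the body of the binder. Eloise loses an infinite play iff the outermost variable visited infinitely often is a $\mu$-variable.

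\begin{defi}
A \emph{boxed atom} is a formula $[b_1]\ldots[b_k]p$ with $k\geq0$. The \emph{existential formulas} are given by
$$\beta:=p\mid\gamma\mid\beta\vee\beta\mid\beta\wedge\beta\mid\dia a\beta\mid\mu x.\beta\mid\nu x.\beta$$
where $\gamma$ is any pure formula without free variables. A \emph{Sahlqvist implication of width $n$} is a formula
$$\alpha_0\wedge\dia{a_1}\alpha_1\wedge\ldots\wedge\dia{a_n}\alpha_n\rightarrow\beta$$
in which each $\alpha_i$ is a possibly empty conjunction of boxed atoms and $\beta$ is existential.
\end{defi}

Suppose $w_0R_{a_i}w_i$ for $1\leq i\leq n$. The \emph{minimal valuation} for $w_0,\ldots,w_n$ makes $p$ true at $z$ iff, for some $i$ and some conjunct $[b_1]\ldots[b_k]p$ of $\alpha_i$, there is a path labelled $b_1\ldots b_k$ from $w_i$ to $z$. Since $\beta$ is monotone, a frame validates the implication iff, for all such tuples, $\beta$ is true at $w_0$ under the minimal valuation. For a general correspondence theory with fixpoints, see \cite{bbh}.

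\begin{exam}
The axiom $p\wedge\dia aq\rightarrow\dia a(q\wedge\dia bp)$ has width one and defines $R_a^{-1}\subseteq R_b$. Together with the axiom obtained by exchanging $a$ and $b$ it makes $b$ the converse of $a$, and we refer to such pairs as \emph{converse axioms}. Thus two-way logics need no separate treatment. Reflexivity, seriality, symmetry, density and all inclusions $\dia ap\rightarrow\dia{b_1}\ldots\dia{b_k}p$ have width at most one. So does $[a]p\wedge\dia a[a]q\rightarrow\dia a(p\wedge q)$, which gives the ends of each edge a common successor. Non-elementary examples are $\top\rightarrow\mu x.[a]x$, and
$$p\wedge\dia aq\rightarrow\dia a(q\wedge\mu x.(p\vee\dia ax)),$$
which says that every edge lies on a cycle.
\end{exam}

\subsection{Axiom systems}

The axioms of Kozen's system $\Koz(L)$ are the propositional tautologies, the substitution instances of members of $L$, and the schemes:
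\begin{itemize}
\item $[a](\phi\rightarrow\psi)\rightarrow([a]\phi\rightarrow[a]\psi)$ and $\dia a\phi\leftrightarrow\neg[a]\neg\phi$,
\item $\phi[\mu x.\phi/x]\rightarrow\mu x.\phi$ and $\nu x.\phi\rightarrow\phi[\nu x.\phi/x]$.
\end{itemize}
Its rules are modus ponens, necessitation, the Kozen-Park rule and its dual for $\nu$. As is well known, substitution and replacement of equivalents are admissible, and every pure formula is provably equivalent to a normal one.

We now add countably many \emph{stage variables} $\kappa,\lambda,\ldots$ and extend the grammar by
$$\kappa<\lambda\mid\kappa=\lambda\mid\exists\kappa\,\phi\mid\mu^\kappa x.\phi\mid\all\phi,$$
with the same positivity condition on $x$. We write $\forall$ and $\some$ for the duals of $\exists$ and $\all$. In a model with domain $W$, stage variables range over the ordinals below an infinite cardinal greater than $|W|$, the formula $\mu^\kappa x.\phi$ denotes the $\kappa$-th approximant of $\mu x.\phi$, and $\all$ is the universal modality.

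\begin{defi}
The system $\St(L)$ has the schemes and rules of $\Koz(L)$ over the extended language, together with:
\begin{itemize}
\item the axioms and rules of $\mathbf{S5}$ for $\all$, and $\all\phi\rightarrow[a]\phi$;
\item first-order logic with equality for stage variables, and the axioms of linear order for $<$;
\item $\theta\rightarrow\all\theta$, where $\theta$ is $\kappa<\lambda$, $\kappa=\lambda$ or the negation of one of these;
\item the Barcan schemes $\dia a\exists\kappa\,\phi\rightarrow\exists\kappa\dia a\phi$ and $\some\exists\kappa\,\phi\rightarrow\exists\kappa\,\some\phi$;
\item $\mu x.\phi\leftrightarrow\exists\lambda\,\mu^\lambda x.\phi$ and $\mu^\kappa x.\phi\leftrightarrow\exists\lambda(\lambda<\kappa\wedge\phi[\mu^\lambda x.\phi/x])$, with $\lambda$ fresh;
\item \emph{stage induction}: $\forall\kappa\big(\forall\lambda(\lambda<\kappa\rightarrow\theta(\lambda))\rightarrow\theta(\kappa)\big)\rightarrow\forall\kappa\,\theta(\kappa)$.
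\end{itemize}
\end{defi}

Each axiom is valid on $L$-frames and each rule preserves validity, so $\St(L)$ is sound. We call $\St(L)$ or $\Koz(L)$ \emph{Kripke complete} if it proves every $L$-valid pure formula. Our main results are:

\begin{theo}\label{t:main}
Let $L$ be a finite set of Sahlqvist implications of width at most one. Then $\St(L)$ is Kripke complete.
\end{theo}

\begin{theo}\label{t:fusion}
Let $\Act$ be the disjoint union of $\Act_1$ and $\Act_2$, and let $L_i$ be any set of pure formulas over $\Act_i$.
\begin{enumerate}
\item If $\St(L_i)$, taken over $\Act_i$, is Kripke complete for $i=1,2$, then so is $\St(L_1\cup L_2)$.
\item If $L_i$-validity of pure formulas over $\Act_i$ is decidable for $i=1,2$, then so is $(L_1\cup L_2)$-validity of pure formulas over $\Act$.
\end{enumerate}
\end{theo}

The hypothesis of (1) holds whenever the systems $\Koz(L_i)$ are complete. For instance, by \cite{bbf} we obtain completeness for any finite number of $\mathbf{S4.2}$ or $\mathbf{S4.3}$ modalities, and these can be fused further with the logics of Theorem \ref{t:main}.

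\subsection{The Kozen-Park rule is not enough}

Before proving these theorems we explain why the system has been strengthened. The counterexample needs an induction on the larger of the ranks of two points.

\begin{theo}\label{t:park}
Let $L$ consist of converse axioms for actions $a,\breve a$ and $b,\breve b$, together with the following implication of width one:
$$\sigma:\qquad[b]p\wedge\dia a[b]p\;\rightarrow\;\dia b(p\wedge\dia ap)\vee\dia a\dia b(p\wedge\dia ap).$$
Put $\mathsf{wf}=\mu x.[b]x$. Then $\neg(\mathsf{wf}\wedge\dia a\mathsf{wf})$ is $L$-valid but not provable in $\Koz(L)$.
\end{theo}

\begin{proof}
Suppose an $L$-frame has an $a$-edge whose ends both satisfy $\mathsf{wf}$. Choose one for which the larger of the $R_b$-ranks of the ends, say $\eta$, is least. Make $p$ true at the points of rank below $\eta$. Then $\sigma$ yields an $a$-edge with both ends in $p$, a contradiction. This proves validity.

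For even $N$ let $\mM_N$ have domain $\{0,\ldots,N\}$, with $iR_aj$ iff $i+j=N$, and $iR_bj$ iff $j<i$. The actions $\breve a,\breve b$ denote the converse relations, and all variables are false everywhere.

\begin{claim}\label{c:middle}
For each pure formula $\theta$ and all sufficiently large even $N$, the formula $\theta$ has the same truth value at $N/2-1$ and at $N/2+1$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:middle}]
Take $\theta$ normal. Call a subformula an \emph{order formula} if it begins with a modality for $b$ or $\breve b$, and let $s$ be the number of these. Call a pair $\{i,i+1\}$ \emph{calm} if, for each order formula $\psi$, the positions $(i,\psi)$ and $(i+1,\psi)$ have the same winner. The points at which Eloise wins an order formula form an initial or a final segment, so at most $s$ pairs are not calm. For $N>2s+2$ we can therefore choose $j\leq s$ such that $\{j,j+1\}$ and $\{N-j-1,N-j\}$ are both calm. We show that $\theta$ has the same value at any two adjacent points of $I=\{j,\ldots,N-j\}$.

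Suppose Eloise wins at one of them. In the real play from the other she copies an imagined play that follows her winning strategy. She keeps the two formulas equal and the two points adjacent and in $I$. This is immediate for all moves except those at order formulas. If an order formula is reached at a calm pair, the real position is winning, and she switches to a winning strategy for good.

Otherwise the pair is not at an end of $I$. A move is made in one play, by Abelard in the real one or by her strategy in the imagined one. If the target is also available in the other play, the two plays merge in a winning position. If not, the target is the current point of the other play, and she answers there with one step in the same direction. The new pair still lies in $I$. If the plays never merge and she never switches, they have the same sequence of formulas, and so she wins the real play too.
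\end{proof}

Consider an instance $\sigma[\theta/p]$ at a point $i$ of $\mM_N$, and let $m=\max(i,N-i)$. The antecedent says that $\theta$ holds at all points below $m$. The consequent asks for a point below $m$ satisfying $\theta\wedge\dia a\theta$. If $m>N/2$ then $N/2$ is such a point. If $m=N/2$ then so is $N/2-1$ for large $N$, by Claim \ref{c:middle}.

A derivation in $\Koz(L)$ uses finitely many instances of $\sigma$, so all its axioms are true throughout some $\mM_N$. The rules preserve truth throughout a model. But $\mathsf{wf}\wedge\dia a\mathsf{wf}$ holds at every point of $\mM_N$.
\end{proof}

\section{Rankings and configurations}

\subsection{Henkin models}

\begin{defi}
A \emph{Henkin model} $\mH$ for $L$ is a non-empty set $H$ of maximal $\St(L)$-consistent sets, with relations $R_a$ on $H$, such that for all $v\in H$:
\begin{itemize}
\item $\exists\kappa\,\theta\in v$ iff $\theta[\lambda/\kappa]\in v$ for some stage variable $\lambda$,
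\item $\dia a\theta\in v$ iff $\theta\in u$ for some $u$ with $vR_au$,
\item $\some\theta\in v$ iff $\theta\in u$ for some $u\in H$.
\end{itemize}
\end{defi}

Every consistent formula belongs to a point of some Henkin model. This is the canonical model construction for modal predicate logics containing the Barcan scheme \cite[Chapter 14]{hc}. One takes the maximal consistent sets satisfying the first clause, with the canonical relations, and restricts to one equivalence class of the relation for $\all$. This class is closed under each $R_a$ because of the axiom $\all\phi\rightarrow[a]\phi$.

Fix a Henkin model. All its points contain the same formulas $\kappa<\lambda$ and $\kappa=\lambda$. So the stage variables modulo equality form a linear order $\Lambda$, and we may use elements of $\Lambda$ as parameters in formulas. A set $X\subseteq H\times\Lambda^n$ is \emph{definable} if $X=\{(v,\vec\xi)\mid\theta(\vec\xi)\in v\}$ for some formula $\theta$, possibly with further parameters. A set $X\subseteq\Lambda^n$ is definable if $H\times X$ is. Definable sets are closed under boolean operations, quantification over $\Lambda$, the modal operators and, by means of $\some$, projection of the coordinate in $H$.

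Stage induction gives every non-empty definable subset of $\Lambda$ a least element. Minimizing one coordinate after another, we see that each non-empty section $\{\vec\xi\mid\theta(\vec\xi)\in v\}$ has a lexicographically least element. As a partial function of $v$ and the parameters, this element has a definable graph.

Let $O$ be the set of non-empty sequences over $\Lambda$ of length at most some fixed bound, ordered first by length and then lexicographically. The bound is always taken large enough for the formulas at hand. A relation involving elements of $O$ is definable if its restriction to each choice of lengths is. The definable relations on $O$ include the order and are closed under first-order operations. Every non-empty definable subset of $O^k$ has a lexicographically least element, and this element is minimal in the coordinatewise order.

\subsection{Rankings}

Let $\phi$ be normal. List its $\mu$-subformulas as $\mu x_1.\psi_1,\ldots,\mu x_d.\psi_d$, so that each one comes before its proper subformulas. A \emph{grade} is a pair $(k,\leq)$ with $0\leq k\leq d$ or a pair $(k,<)$ with $1\leq k\leq d$, and $k$ is its \emph{level}. Let $r,r'$ be vectors of length $d$ over a linear order. The step from $r$ to $r'$ \emph{obeys} $(k,\leq)$ if $r'_j\leq r_j$ for all $j\leq k$. It obeys $(k,<)$ if in addition $r'_k<r_k$. We give the subformula $x_i$ the grade $(i,<)$, the subformula $\mu x_i.\psi_i$ the grade $(i-1,\leq)$, and all others the grade $(d,\leq)$.

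\begin{defi}
A \emph{ranking} for $\phi$ on a model is a set of triples $(w,\psi,r)$, consisting of a point, a subformula and a vector called a \emph{rank}, such that every triple satisfies the conditions below. In them, $(u,\psi')$ is called \emph{good} if the set contains a triple $(u,\psi',r')$ such that the step from $r$ to $r'$ obeys the grade of $\psi$.
\begin{enumerate}
\item[(R1)] $\psi\neq\bot$, and if $\psi$ is a free variable of $\phi$ or its negation then $\psi$ is true at $w$.
\item[(R2)] If $\psi$ is a disjunction (conjunction), then $(w,\psi')$ is good for some disjunct (each conjunct) $\psi'$.
\item[(R3)] If $\psi$ is a fixpoint formula with body $\psi'$, or the variable bound by that formula, then $(w,\psi')$ is good.
\item[(R4)] If $\psi$ is $\dia a\psi'$ (is $[a]\psi'$), then $(u,\psi')$ is good for some (each) $R_a$-successor $u$ of $w$.
\end{enumerate}
We say that $\psi$ is \emph{live} at $w$ if $(w,\psi)$ has a rank.
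\end{defi}

\begin{prop}\label{p:sound}
If a ranking for $\phi$ takes its values in a well-order, then $\phi$ is true wherever it is live.
\end{prop}

\begin{proof}
Eloise plays along triples of the ranking, so that each step obeys the grade of the current formula. She loses no finite play. Suppose $x_i$ is the outermost variable visited infinitely often in a play. From some moment on only subformulas of $\psi_i$ occur, and the only variables visited are $x_i$ and those bound inside $\psi_i$. All grades then have level at least $i$. So the $i$-th coordinate never increases and drops infinitely often, which is impossible.
\end{proof}

A substitution $s$ of formulas for the free variables of $\phi$ gives a valuation $p\mapsto\{v\mid s(p)\in v\}$ on $\mH$. The next proposition is the signature construction of Streett and Emerson \cite{se}, carried out in $\mH$. A \emph{prefix vector} is the list of the $d$ non-empty initial segments of a sequence of length $d$.

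\begin{prop}\label{p:signatures}
There is a ranking for $\phi$ on $\mH$, with this valuation and with values in $O$, such that each pair has at most one rank, all ranks are prefix vectors, and $\phi$ is live at $v$ iff $s(\phi)\in v$. It is definable, uniformly in the parameters of $s$.
\end{prop}

\begin{proof}
For $\xi\in\Lambda^d$ and a subformula $\psi$, obtain $\psi^\xi$ by applying $s$ and replacing the free occurrences of bound variables of $\phi$ as follows. The variable $x_i$ is replaced by $(\mu^{\xi_i}x_i.\psi_i)^\xi$, and the variable of $\nu y.\chi$ is replaced by $(\nu y.\chi)^\xi$. This is a recursion from outer to inner binders. If $\psi^\xi\in v$ for some $\xi$, let the rank of $(v,\psi)$ be the prefix vector of the lexicographically least such $\xi$. Definability was discussed above.

Let $\xi$ be this least sequence for $(v,\psi)$. Condition (R1) is clear. At a boolean or modal formula, a $\nu$-formula or a $\nu$-variable, the required successors $(u,\psi')$ satisfy $(\psi')^\xi\in u$. Their least sequences are thus at most $\xi$, and no prefix increases.

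Next, note that $(\mu x_i.\psi_i)^\xi$ depends only on $\xi_1,\ldots,\xi_{i-1}$. If $\psi$ is $\mu x_i.\psi_i$ or $x_i$, the axioms for approximants therefore give $\psi_i^{\xi'}\in v$ for some $\xi'$ that differs from $\xi$ at most in place $i$. If $\psi=x_i$ then moreover $\xi'_i<\xi_i$. In both cases the grade is obeyed.
\end{proof}

The same construction with real approximants gives such a ranking, over sequences of ordinals, on any Kripke model.

\subsection{Configurations}

\begin{defi}
A \emph{configuration} over a linear order consists of a \emph{tag} from a fixed finite set and a tuple of \emph{entries} from the order, whose length is determined by the tag. We write $c(i)$ for the $i$-th entry of $c$. Two lists of configurations are \emph{similar}, written $\approx$, if they have the same tags and their concatenated tuples have the same order type. We write $[c]$ and $[c,e]$ for similarity classes.
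\end{defi}

There are finitely many classes $[c]$ and $[c,e]$. The abstraction of tuples to order types is familiar from temporal logics with constraints \cite{dd}. An order embedding $h$ acts on configurations by acting on their entries. A set of configurations over $O$ is definable if the tuples for each tag form a definable relation, and a map from $H$ to configurations is definable if its graph is.

A map $\cfg$ from points to configurations \emph{records} a single-valued ranking if the tag of $\cfg(w)$ says which free variables are true and which subformulas are live at $w$, and the entries list the coordinates of the ranks at $w$ in a fixed order. By concatenation one map can record several rankings.

\begin{defi}
Let $\cfg$ map $H$ to configurations. A \emph{realization} of $\cfg$ is a Kripke frame with a map $\cfg^*$ to configurations over the ordinals, such that:
\begin{enumerate}
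\item[(a)] for each edge $wR_aw'$ there is an edge $vR_av'$ of $\mH$ with $(\cfg^*(w),\cfg^*(w'))\approx(\cfg(v),\cfg(v'))$;
\item[(b)] for each $w$ there is $v\in H$ such that $\cfg^*(w)\approx\cfg(v)$, and for each edge $vR_av'$ there is an edge $wR_aw'$ with $(\cfg^*(w),\cfg^*(w'))\approx(\cfg(v),\cfg(v'))$.
\end{enumerate}
\end{defi}

\begin{prop}\label{p:truth}
Suppose $\cfg$ records a ranking for $\phi$. In any realization of $\cfg$, with the valuation given by the tags, $\cfg^*$ records a ranking for $\phi$. Hence $\phi$ is true wherever its tag says that it is live.
\end{prop}

\begin{proof}
Conditions (R1)--(R3) depend only on the similarity class of one configuration. Condition (R4) follows from (a) for boxes and from (b) for diamonds. Now apply Proposition \ref{p:sound}.
\end{proof}

\section{Using stage induction to glue well-orders}

\begin{defi}
A \emph{gluing game} has finitely many \emph{positions}, which are classes $[c]$. A \emph{letter} at $[c]$ is a class $[c,e]$ such that $[e]$ is a position. At each position certain non-empty sets of letters are designated as \emph{moves}. In a round, Builder chooses a move at the current position, and loses if there is none. Refuter chooses a letter $[c,e]$ in that move, and the next position is $[e]$.

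A \emph{thread} through a sequence of letters $[c_n,e_n]$ is a sequence of indices $i_n$, for consecutive $n$, with $e_n(i_{n+1})\leq c_n(i_n)$. A thread is \emph{bad} if infinitely many of these inequalities are strict. Refuter wins an infinite play iff it has a bad thread, which may start in any round.
\end{defi}

Threads are as in size-change termination \cite{ljb}. Conditions on threads have been turned into inductive arguments in several settings \cite{sd,benamram,go}. We give a direct argument that needs nothing beyond minimal elements of definable sets.

\begin{prop}\label{p:recurrence}
Let $X$ be the set of all configurations over $O$ for some finite set of tags. Put $x\leq x'$ if the tags agree and the entries are ordered coordinatewise. Let $\emptyset\neq Y\subseteq X$ and ${\prec}\subseteq X\times Y$ be definable, and write $K(y)=\{x\mid x\prec y\}$. Suppose that:
\begin{enumerate}
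\item $x\prec y\prec y'$ implies $x\prec y'$;
\item for each $y\in Y$ there is $y'$ with $y\prec y'$;
\item there is $m$ such that each $K(y)$ is upward closed and has at most $m$ minimal elements.
\end{enumerate}
Then $y\prec y$ for some $y\in Y$.
\end{prop}

\begin{proof}
We choose $x_1,x_2,\ldots\in X$ so that the sets
$$U_j=\{y\in Y\mid x_1,\ldots,x_j\in K(y)\}$$
are non-empty, starting with $U_0=Y$. Let $X_j$ be the set of those $x$ that belong to $K(y)$ for some $y\in U_j$ and satisfy $x\not\geq x_i$ for all $i\leq j$. This set is definable. If it is non-empty, let $x_{j+1}$ be a minimal element of it.

The $x_i$ are distinct, and for $y\in U_j$ all of $x_1,\ldots,x_j$ are minimal in $K(y)$: an element of $K(y)$ strictly below $x_i$ would belong to $X_{i-1}$. So the process stops with $X_j=\emptyset$ for some $j\leq m$. For every $y\in U_j$, the set $K(y)$ is then the upward closure of $\{x_1,\ldots,x_j\}$. Take $y\in U_j$ and $y'$ with $y\prec y'$. By (1) we have $y'\in U_j$, and hence $y\in K(y')=K(y)$.
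\end{proof}

\begin{prop}\label{p:builder}
Let $D$ be a definable set of configurations over $O$. Consider the gluing game that has, for each $c\in D$, the position $[c]$ and at this position the move
$$Z_D(c)=\{[c,e]\mid e\in D\}.$$
Builder has a winning strategy from every position.
\end{prop}

\begin{proof}
The arena is finite, and a B\"uchi automaton can guess a bad thread. By the B\"uchi-Landweber theorem \cite{bl}, in a finite game with an $\omega$-regular winning condition one of the players has a winning strategy with finite memory. Suppose that from some position this player is Refuter.

Let $S$ be the finite set of pairs of a position and a memory state that can occur at the start of a round under his strategy. Draw an edge from $s$ to $s'$, labelled by a letter, if some move of Builder at $s$ is answered by this letter and leads to $s'$. Every infinite path in $S$ is a tail of a play won by Refuter, so it has a bad thread.

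Let $X$ consist of the pairs $(s,c)$ where $s\in S$ and $c$ is any configuration over $O$ with the tag of the position of $s$. We regard $s$ as a part of the tag. Let $Y$ consist of those pairs for which $c\in D$ and $[c]$ is the position of $s$. For $(s,c)\in X$ and $(s',c')\in Y$, put $(s,c)\prec(s',c')$ if there is a non-empty path $\pi$ from $s$ to $s'$ with the following property:
\begin{quote}
whenever a thread through the whole of $\pi$ begins with index $i$ and ends with index $j$, we have $c'(j)\leq c(i)$, and if the thread has a strict step then $c'(j)<c(i)$.
\end{quote}
A path enters this definition only through its endpoints and a set of inequalities, and there are finitely many possibilities for these data, say $m$. So $\prec$ is definable.

Condition (1) of Proposition \ref{p:recurrence} follows by concatenating paths. For (2), let Builder play $Z_D(c)$ at $s$. Refuter's answer is a letter $[c,e]$ with $e\in D$, leading to some $s'$, and then $(s,c)\prec(s',e)$. For (3), the set $K(y)$ is a union of at most $m$ sets, each given by strict or weak lower bounds on the entries. Each of these is upward closed and closed under coordinatewise minima of two elements, so it contains at most one minimal element of $K(y)$.

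Hence $(s,c)\prec(s,c)$ for some pair, by way of a cycle $\pi$. A bad thread through $\pi^\omega$ now yields an infinite descending sequence among the finitely many entries of $c$. This is a contradiction.
\end{proof}

\begin{defi}
A \emph{piece} for a move $Z$ is a set $P$ of configurations over one well-order, with a \emph{root} $c\in P$ such that $[c,e]\in Z$ for all $e\in P$. A \emph{copy} of a piece is its image under an order embedding into the ordinals.
\end{defi}

\begin{prop}\label{p:glue}
Suppose that a piece is assigned to each move of a gluing game, and that Builder wins from the position $\tau$. Then there is a family of copies of assigned pieces such that one copy has its root in $\tau$, and every member of every copy is the root of some copy in the family.
\end{prop}

\begin{proof}
Unfold a winning strategy into a tree. Each node $n$ stands for a finite play and carries the piece $P_n$ assigned to the move that the strategy prescribes. Let $c_n$ be its root, and take the well-orders $O_n$ of different nodes to be disjoint. For each $e\in P_n$ the node $n$ has a child $n'$, obtained by letting Refuter choose $[c_n,e]$. Then $c_{n'}\approx e$, and we identify the entries of $c_{n'}$ with the corresponding entries of $e$.

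Let $B$ be the union of the sets $O_n$ after these identifications. Since we are working on a tree, no two elements of one $O_n$ become identified, and the nodes containing a given element form a connected set. Adjacent nodes share exactly the identified entries, and order them in the same way. It suffices to show that the union of the orders is well-founded on $B$. Its rank function then embeds each $O_n$ into the ordinals, and gives the required copies.

A \emph{descent} is a sequence of pairs $(n,z)$ with $z\in O_n$. Each step either keeps $z$ and passes to an adjacent node, or keeps $n$ and strictly decreases $z$.

\begin{claim}\label{c:descent}
If a finite descent leads from $(n,z)$ to $(n,z')$, then $z'\leq z$ in $O_n$. If it contains a decreasing step then $z'<z$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:descent}]
Use induction on the length. Descents of at most one step are trivial. If $n$ is visited in between, split the descent there. Otherwise the descent passes to a neighbour $n'$ and finally returns from the same neighbour. The induction hypothesis compares $z$ and $z'$ in $O_{n'}$, and the two orders agree on shared elements.
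\end{proof}

An infinite descending sequence in $B$ gives a descent with infinitely many decreasing steps. By Claim \ref{c:descent} this descent visits each node only finitely often. Let $n_0$ be the visited node closest to the root of the tree, and let $n_{k+1}$ be the node entered after the last visit to $n_k$. Then $n_{k+1}$ is a child of $n_k$, and the element carried on this step is an entry of $c_{n_{k+1}}$. Apply Claim \ref{c:descent} to the stretches between consecutive steps of this kind. It shows that these entries form a bad thread along the branch through $n_0,n_1,\ldots$. But this branch is a play won by Builder.
\end{proof}

\section{Construction of a Kripke model}

\begin{prop}\label{p:realization}
Let $\mH$ be a Henkin model for $L$, and let $L_0\subseteq L$ be a finite set of Sahlqvist implications of width at most one. Let $\cfg$ be a definable map from $H$ to configurations over $O$, and let $v_*\in H$. Then $\cfg$ has a realization on an $L_0$-frame in which some point has a configuration similar to $\cfg(v_*)$.
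\end{prop}

\begin{proof}
The consequents of $L_0$ use finitely many closed formulas $\gamma$, which we may take to be normal. We may assume that $\cfg$ records the rankings of Proposition \ref{p:signatures} for all of them, since forgetting this extra information turns a realization into a realization. Inside a consequent $\beta$ we treat each $\gamma$ as a new free variable, to be replaced by $\gamma$. After renaming bound variables, $\beta$ is then a normal formula without boxes or negations.

We define a set $D$ of configurations of three kinds, with the kind indicated in the tag. The \emph{vertices} are the values $\cfg(v)$. The \emph{arrows} are the triples $(\cfg(v),a,\cfg(v'))$ with $vR_av'$. These form a definable frame $C$, and $\cfg$ is a homomorphism from $\mH$ to $C$.

Let $\sigma\in L_0$ have consequent $\beta$. A \emph{match} for $\sigma$ in a frame is a point if $\sigma$ has width zero, and an $a$-edge if its antecedent is $\alpha_0\wedge\dia a\alpha_1$. For a match $g$ in $C$, take the minimal valuation in $C$ and pull it back along $\cfg$. The resulting valuation on $\mH$ is definable, uniformly in the entries of $g$. So Proposition \ref{p:signatures} gives a ranking for $\beta$ under this valuation. The configurations of the third kind are the \emph{obligations}
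$$(\sigma,g,\cfg(v),\psi,r),$$
where $(v,\psi,r)$ belongs to that ranking. In arrows and obligations, the finite data go into the tag and the tuples are concatenated. The set $D$ is definable.

For each $f\in D$ we choose a finite set $P_f\subseteq D$ containing $f$ and the following witnesses.
\begin{enumerate}
\item If $f$ is a vertex, fix $v$ with $\cfg(v)=f$. For each action $a$ and each class $[f,\cfg(v')]$ with $vR_av'$, include one arrow $(f,a,\cfg(v'))$ representing it.
\item If $f$ is an arrow, include its two ends.
\item If $f$ is a match for $\sigma$ with first vertex $c$, include an obligation $(\sigma,f,c,\beta,r)$. To see that one exists, take a match in $\mH$ that is mapped to $f$, with first point $v$. Since $\cfg$ is a homomorphism, the antecedent of $\sigma$ under the pulled back valuation belongs to $v$. As $v$ contains all substitution instances of $\sigma$, the consequent belongs to $v$ too.
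\item If $f=(\sigma,g,c,\psi,r)$, include $c$, and fix a triple $(v,\psi,r)$ that gives rise to $f$. Include the obligations arising from the triples that (R2)--(R4) require for it. If $\psi$ is a diamond formula, include also the arrow of the edge that is used. If $\psi$ is a free variable of $\sigma$, then by (R1) it is true at $c$ under the minimal valuation for $g$, and we include the arrows of a path that shows this.
\end{enumerate}
The entries occurring in $P_f$ form a finite linear order, hence a well-order. So $P_f$, with root $f$, is a piece for the move $Z_D(f)$. Assign one such piece to each move and apply Propositions \ref{p:builder} and \ref{p:glue}, starting at the class of the vertex $\cfg(v_*)$.

Let $F$ be the frame whose points and edges are the vertices and arrows in the resulting copies, and let $\cfg^*$ be the identity. Every vertex, arrow or obligation in a copy is the root of a copy, and therefore comes with witnesses as in (1)--(4). By (2) the ends of each edge are points. Condition (a) of a realization holds by the definition of arrows, and (b) holds by (1).

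It remains to show that $F$ validates each $\sigma\in L_0$. Fix a match $g$ in $F$ with first point $w_0$, and give $F$ the minimal valuation for $g$. Consider all triples $(w,\psi,r)$ such that $(\sigma,g,w,\psi,r)$ occurs in a copy. By (4) they satisfy (R2)--(R4), and they satisfy (R1) for the free variables of $\sigma$. If $\psi$ stands for a closed formula $\gamma$, then the tag of $w$ says that $\gamma$ is live, because this is so for the obligations in $D$. By Proposition \ref{p:truth}, $\gamma$ is true at $w$. So the triples form a ranking for $\beta$ with ordinal values. By (3) the formula $\beta$ is live at $w_0$, and by Proposition \ref{p:sound} it is true there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
It suffices to satisfy each $\St(L)$-consistent normal formula $\phi$ on an $L$-frame. Take a Henkin model with a point $v_*$ containing $\phi$, and let $\cfg$ record the ranking for $\phi$ from Proposition \ref{p:signatures}. Proposition \ref{p:realization} gives a realization on an $L$-frame in which $\phi$ is live at some point. By Proposition \ref{p:truth} it is true at that point.
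\end{proof}

A standard translation carries the result over to closure conditions such as transitivity. For a regular expression $\pi$ over $\Act$, let $\dia\pi$ be the usual rendering of the $\mathtt{PDL}$ modality in the $\mu$-calculus.

\begin{prop}\label{p:programs}
Let $L_0\subseteq L$, and let a regular expression $\pi_a$ be given for each action $a$. Suppose that replacing each $R_a$ by the relation of $\pi_a$ turns every $L_0$-frame into an $L$-frame, and that $\Koz(L)$ proves $\dia ap\leftrightarrow\dia{\pi_a}p$ for each $a$. If $\St(L_0)$ is Kripke complete, then so is $\St(L)$.
\end{prop}

\begin{proof}
If $\phi$ is $L$-valid, then the formula obtained by replacing each $a$ with $\pi_a$ is $L_0$-valid. So it is provable in $\St(L_0)$. It is equivalent to $\phi$ in $\Koz(L)$.
\end{proof}

With $\pi_a=a^+$ and Theorem \ref{t:main}, this covers the multi-agent versions of $\mathbf{K4}$, $\mathbf{S4}$ and $\mathbf{S5}$, and dense transitive relations, each with or without converse.

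\section{Fusions}

We now prove Theorem \ref{t:fusion}. This time the pieces will be whole $L_i$-frames, and the main task is to describe them by pure formulas over $\Act_i$.

Fix a normal formula $\phi$ with $d$ $\mu$-variables. We consider configurations that record data for $\phi$ at one point, over the sequences from some linear order, arranged by length and then lexicographically. Such a configuration is \emph{coherent} if its ranks are prefix vectors and it satisfies (R1)--(R3). A \emph{menu} at $\tau$ is a set $Z$ of classes $[c,e]$ of pairs of coherent configurations with $[c]=\tau$, which contains the diagonal class $[c,c]$. There are finitely many menus, and they can be computed from $\phi$.

For $1\leq j\leq d$, the $j$-th coordinates of the ranks in $c$ divide the sequences of length $j$ into \emph{zones}: the singletons of these values, and the open intervals before, between and after them. Number the zones in increasing order. The class $[c,e]$ determines, for each $\psi$ live in $e$, the zone of the $j$-th coordinate of its rank.

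\begin{defi}
A \emph{$Z$-labelled frame} is a frame over $\Act_i$ in which each point $w$ has a label $[c,e]\in Z$. The positions of its \emph{rank game} are the pairs $(w,\psi)$ with $\psi$ live in $e$. We write $z_j(w,\psi)$ for the zone numbers given by the label. At $(w,\psi)$ Abelard chooses between two kinds of moves.
\begin{itemize}
\item A \emph{local move} goes to a position $(w,\psi')$ of his choice. It carries a grade of his choice that is obeyed, in $e$, by the step from the rank of $\psi$ to the rank of $\psi'$.
\item A \emph{modal move} is available if $\psi$ is $\dia a\psi'$ or $[a]\psi'$ with $a\in\Act_i$. It goes to $(u,\psi')$, where the $R_a$-successor $u$ is chosen by Eloise for a diamond and by Abelard for a box, and it has grade $(d,\leq)$. It is \emph{legal} if $(u,\psi')$ is a position and $z_j(u,\psi')\leq z_j(w,\psi)$ for all $j$.
\end{itemize}
Eloise loses if she cannot move, or if either player makes a modal move that is not legal. She loses an infinite play iff, for some $k$, almost all grades have level at least $k$ and $(k,<)$ occurs infinitely often.
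\end{defi}

This is a parity condition: give $(k,<)$ priority $2k-1$ and $(k,\leq)$ priority $2k$, and consider the least priority that occurs infinitely often. The rank game is thus the acceptance game of an alternating parity automaton. Represent labels by propositional variables. The translation of such automata into the $\mu$-calculus \cite{gtw} effectively gives a pure formula $G$ over $\Act_i$ that holds at a point $w$ of a $Z$-labelled frame iff Eloise wins from all positions $(w,\psi)$. Let $\mathsf{one}$ say that exactly one label holds, and let $\delta$ be the diagonal label. Put
$$\theta_{i,Z}\;=\;\delta\wedge\nu y.\Big(G\wedge\mathsf{one}\wedge\bigwedge_{a\in\Act_i}[a]y\Big).$$
Call $Z$ \emph{$i$-feasible} if $\theta_{i,Z}$ is satisfiable on an $L_i$-frame. We shall use the following immediate observation.
\begin{itemize}
\item[$(*)$] Suppose vectors over a well-order are attached to the positions so that all local moves obey their grades, all modal moves at boxes are legal and obey their grades, and at each diamond Eloise has such a move. Then she wins from every position.
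\end{itemize}

\begin{prop}\label{p:component}
If $Z$ is $i$-feasible, there is an $L_i$-frame with a point $w_0$ and a map $\cfg^*$ to configurations over a well-order, such that (R4) holds for all $a\in\Act_i$, and $[\cfg^*(w_0),\cfg^*(w)]\in Z$ for all points $w$.
\end{prop}

\begin{proof}
Satisfy $\theta_{i,Z}$ at $w_0$ and pass to the submodel generated by $w_0$. This is a $Z$-labelled $L_i$-frame in which Eloise wins from all positions. By positional determinacy of parity games \cite{gtw} she does so with a single positional strategy. From now on we consider only moves consistent with it.

Fix $j$. Write $x\gg_jy$ if there is a path from the position $x$ to the position $y$ whose grades have level at least $j$ and include $(j,<)$. There is no infinite chain $x_0\gg_jx_1\gg_j\ldots$, since it would give a play lost by Eloise. So we can define ordinals
$$\rho_j(x)=\sup\{\rho_j(y)+1\mid x\gg_jy\}.$$
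A move of level at least $j$ does not increase $\rho_j$, and a move of grade $(j,<)$ decreases it. Now put $\rho^*_j(x)=(j,z_j(x),0)$ if the zone $z_j(x)$ is one of the singleton zones, and $\rho^*_j(x)=(j,z_j(x),\rho_j(x))$ otherwise. These triples are well-ordered lexicographically. If $w$ has label $[c,e]$, let $\cfg^*(w)$ have the tag of $e$ and give $\psi$ the rank $\rho^*(w,\psi)$. Modal moves increase neither $z_j$ nor $\rho_j$, so (R4) holds for $\Act_i$.

We check that $(\cfg^*(w_0),\cfg^*(w))\approx(c,e)$. On both sides, coordinates with different indices $j$ are ordered by the index. So fix $j$, and suppose that in $e$ the $j$-th coordinate for $\psi'$ is at most that for $\psi$. As ranks are prefix vectors, the step from $\psi$ to $\psi'$ obeys $(j,\leq)$, and it obeys $(j,<)$ if the inequality is strict. The corresponding local move forces the same comparison for $\rho_j$. Hence $\rho_j$, and with it $\rho_j^*$, orders the positions at $w$ exactly as $e$ does. Finally, $w_0$ has the diagonal label, so its entries are the triples that name the singleton zones. Their order, and their comparisons with the entries at $w$, are given by the zone numbers, just as in $(c,e)$.
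\end{proof}

The \emph{fusion game} is the following gluing game. Its positions are the pairs $(i,\tau)$, where $\tau$ is a class of coherent configurations and $i\in\{1,2\}$ is regarded as part of the tag. At $(i,\tau)$ Builder chooses an $i$-feasible menu at $\tau$. Refuter chooses a member $[c,e]$ of it and an index $i'$, and the next position is $(i',[e])$.

\begin{prop}\label{p:fusionmodel}
If Builder wins the fusion game from a position $(1,\tau)$ in which $\phi$ is live, then $\phi$ is satisfiable on an $(L_1\cup L_2)$-frame.
\end{prop}

\begin{proof}
For each move take the frame of Proposition \ref{p:component}, and assign to the move the piece consisting of all $(i',\cfg^*(w))$, with root $(i,\cfg^*(w_0))$. Proposition \ref{p:glue} gives a set $C^*$ of configurations over the ordinals, containing a member of $\tau$, with the following property. For each $c\in C^*$ and each $i$ there is an $L_i$-frame whose points carry members of $C^*$, in which (R4) holds for $\Act_i$ and some point carries $c$. Call it an \emph{$i$-component} for $c$.

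We assemble components in the usual way \cite{fs}. Start with one point carrying a member of $\tau$. At each of $\omega$ steps, take every point $w$ and index $i$ such that $w$ does not yet lie in an $i$-component. Attach a fresh $i$-component for the configuration of $w$, identifying $w$ with one point that carries this configuration. In the limit every point lies in exactly one $i$-component for each $i$. So the $\Act_i$-reduct is a disjoint union of $L_i$-frames, and hence an $L_i$-frame. With the valuation given by the tags, the configurations record a ranking for $\phi$. Proposition \ref{p:sound} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fusion}]
For (1), let $\phi$ be $\St(L_1\cup L_2)$-consistent, and take a Henkin model with a point containing $\phi$. Let $\cfg$ record the ranking of Proposition \ref{p:signatures}, and let $C$ be its set of values. These are coherent, and $Z_C(c)=\{[c,e]\mid e\in C\}$ is a menu for each $c\in C$.

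\begin{claim}\label{c:feasible}
Each menu $Z=Z_C(c)$ is $i$-feasible for $i=1,2$.
\end{claim}

\begin{proof}[Proof of Claim \ref{c:feasible}]
Give $v\in H$ the label $[c,\cfg(v)]$. The labels are definable with the entries of $c$ as parameters. Let $s$ substitute the defining formulas for the label variables. We first show that $s(G)$ belongs to every point.

Suppose $s(\neg G)\in v_*$. Extend $\cfg$ to a definable map that also has the label in its tag and records the ranking of Proposition \ref{p:signatures} for a normal form of $\neg G$. Apply Proposition \ref{p:realization} with $L_0=\emptyset$. The $\Act_i$-reduct of the realization is a $Z$-labelled frame, and by Proposition \ref{p:truth} the formula $G$ is false somewhere in it.

On the other hand, the ranks for $\phi$ in the realization satisfy the hypothesis of $(*)$. Local moves obey their grades because the ranks at each point have the order type given by its label. In $\mH$, a modal step supplied by (R4) increases no coordinate of the rank, and so increases no zone number. By (a) and (b), the same holds in the realization for all steps at boxes and for some step at each diamond. So $G$ is true everywhere, a contradiction.

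Thus every point contains $\all s(G\wedge\mathsf{one})$. The formula $\all\chi\rightarrow\chi\wedge\bigwedge_a[a]\all\chi$ is provable for any $\chi$. So the induction rule for $\nu$ shows that $s(\theta_{i,Z})$ belongs to any $v$ with $\cfg(v)=c$. Now a derivation of $\neg\theta_{i,Z}$ in $\St(L_i)$ would, after renaming its stage variables and applying $s$, become a derivation of $\neg s(\theta_{i,Z})$ in $\St(L_1\cup L_2)$. Hence $\theta_{i,Z}$ is $\St(L_i)$-consistent. By the completeness of $\St(L_i)$ it is satisfiable on an $L_i$-frame.
\end{proof}

Apply Proposition \ref{p:builder} to $D=\{1,2\}\times C$. By Claim \ref{c:feasible} all moves of that game are moves of the fusion game. So Builder wins the fusion game from a position in which $\phi$ is live, and Proposition \ref{p:fusionmodel} finishes the proof of (1).

For (2), we show that the converse of Proposition \ref{p:fusionmodel} holds. Let $\phi$ be true at a point of a model on an $(L_1\cup L_2)$-frame. Let $\cfg$ record its ranking by sequences of ordinals, as noted after Proposition \ref{p:signatures}, and let $C$ be the set of values of $\cfg$. Given $c\in C$, label each point $w$ by $[c,\cfg(w)]$. By $(*)$, the $\Act_i$-reduct shows that $Z_C(c)$ is $i$-feasible. So Builder can keep track of an actual member $c$ of $C$, play $Z_C(c)$, and continue with an $e\in C$ such that $[c,e]$ is Refuter's choice. No bad thread arises, since all entries lie in one well-order.

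Under the hypothesis of (2), feasibility is decidable. The fusion game can therefore be computed from $\phi$, and its winning positions can be computed by \cite{bl}. This decides whether $\phi$ is satisfiable on an $(L_1\cup L_2)$-frame.
\end{proof}

\section{Axioms of width two}

Finally, we show that the bound on the width in Theorem \ref{t:main} cannot be raised, whichever effective proof system is used. Following \cite{ksz}, a set $L$ of fixpoint-free formulas \emph{admits definable filtration} if the following holds. For every model on an $L$-frame and every finite subformula-closed set $\Sigma$ of fixpoint-free formulas, there is a filtration for $\Sigma$ that is based on an $L$-frame and whose equivalence relation is induced by a finite set of such formulas containing $\Sigma$.

\begin{theo}\label{t:two}
There is a finite set $L$ of fixpoint-free Sahlqvist implications of width at most two that admits definable filtration, and for which $L$-validity is $\Pi^1_1$-hard. This holds already for formulas whose fixpoint subformulas all have the form $\mu x.(q\vee[a]x)$ or $\mu x.[a][b]x$.
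\end{theo}

\begin{proof}
We use positive frame conditions, which survive filtration, and recover negation from well-foundedness. The actions are $\mathsf u,\mathsf h,\mathsf v$ and the pairs $(k,n)$ with $k\in\{1,2\}$ and $n\in\{-2,-1,0,1\}$. Write $A^k_n$ for the relation of $(k,n)$, and put $\bar n=-1-n$. Let
$$\mathit{Hor}(x,y)\;=\;A^1_1(x,y)\wedge A^1_{-1}(y,x)\wedge A^2_0(x,y)\wedge A^2_0(y,x),$$
and obtain $\mathit{Ver}(x,y)$ by exchanging the superscripts $1$ and $2$. Obtain $\mathit{Hor}'$ and $\mathit{Ver}'$ from these by replacing $\wedge$ with $\vee$ and each atom $A^k_n(s,t)$ with $A^k_{\bar n}(t,s)$. We require that $R_{\mathsf u}$ is an equivalence relation and that each of its classes satisfies:
\begin{enumerate}
\item[(P1)] $\forall x\exists w\,\mathit{Hor}(x,w)$ and $\forall x\exists w\,\mathit{Ver}(x,w)$;
\item[(P2)] $\forall xyz\,\big(\mathit{Hor}'(x,y)\vee\mathit{Ver}'(x,z)\vee\exists w(\mathit{Ver}(y,w)\wedge\mathit{Hor}(z,w))\big)$;
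\item[(P3)] $\forall xy\,(\mathit{Hor}'(x,y)\vee xR_{\mathsf h}y)$ and $\forall xy\,(\mathit{Ver}'(x,y)\vee xR_{\mathsf v}y)$.
\end{enumerate}

\emph{Axioms.} The requirement on $R_{\mathsf u}$ is defined by $p\rightarrow\dia{\mathsf u}p$ and $\dia{\mathsf u}p\wedge\dia{\mathsf u}q\rightarrow\dia{\mathsf u}(p\wedge\dia{\mathsf u}q)$. Write each of the other sentences with universal variables $x_0,x_1,x_2$. Put $\alpha_i=q_i\wedge\bigwedge_a[a]p_{i,a}$, and use the antecedent $\alpha_0\wedge\dia{\mathsf u}\alpha_1\wedge\dia{\mathsf u}\alpha_2$. For the consequent, translate $x_iR_ax_j$ by $\dia{\mathsf u}(q_j\wedge p_{i,a})$ and $\exists w$ by $\dia{\mathsf u}$. In the scope of $\exists w$, translate $x_iR_aw$ by $p_{i,a}$ and $wR_ax_i$ by $\dia aq_i$. The minimal valuation shows that these implications define the required frames. Let $L$ be the set of all these axioms.

\emph{Filtration.} Identify two points if they have the same $\Sigma$-type and their $R_{\mathsf u}$-classes realize the same set of $\Sigma$-types. This equivalence is induced by finitely many formulas. Take the least filtration. In it, two points are related by $R_{\mathsf u}$ iff their associated sets of types are equal. So $R_{\mathsf u}$ is again an equivalence relation, and each new class is the image of an old class under a surjective homomorphism. The sentences (P1)--(P3) are positive, so they are preserved.

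\emph{Hardness.} Harel \cite{harel} proved that the following problem is $\Sigma^1_1$-complete: given a finite set $T$ of tile types and $t_0\in T$, is there a tiling of $\mathbb N\times\mathbb N$ in which $t_0$ occurs infinitely often in the first column? Use tile types as variables. Let $\mathsf{til}$ say that exactly one tile type holds, and that the types at all $\mathsf h$-successors and $\mathsf v$-successors match it horizontally and vertically, respectively. Let $\Theta$ be
$$q\wedge[\mathsf u]\Big(\mathsf{til}\wedge\big(q\rightarrow[\mathsf v]q\wedge\mu x.(t_0\vee[\mathsf v]x)\big)\wedge\bigwedge_{k,n}\mu x.[k,n][k,\bar n]x\Big).$$
We claim that $\Theta$ is satisfiable on an $L$-frame iff such a tiling exists.

Given a tiling, take the domain $\mathbb N\times\mathbb N$. Let $R_{\mathsf u}$ be universal, let $R_{\mathsf h},R_{\mathsf v}$ be the two successor relations, and put $A^k_n(x,y)$ iff $y_k\leq x_k+n$. Then $\mathit{Hor}$ and $\mathit{Ver}$ define the successor relations, and $\mathit{Hor}'$ and $\mathit{Ver}'$ define their complements. So this is an $L$-frame. A step along $A^k_n$ followed by a step along $A^k_{\bar n}$ decreases the $k$-th coordinate. Hence $\Theta$ is true at the origin if $q$ marks the first column.

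Conversely, let $\Theta$ be true at a point $g(0,0)$ of a model on an $L$-frame, and work in the $R_{\mathsf u}$-class of that point. The last conjunct excludes pairs with both $A^k_n(x,y)$ and $A^k_{\bar n}(y,x)$. So $\mathit{Hor}$ is disjoint from $\mathit{Hor}'$, and $\mathit{Ver}$ from $\mathit{Ver}'$. By (P1) we can choose points $g(i,0)$ and $g(0,j)$, and then by (P2) all points $g(i,j)$, so that
$$\mathit{Hor}(g(i,j),g(i+1,j))\quad\text{and}\quad\mathit{Ver}(g(i,j),g(i,j+1)).$$
By (P3) these pairs lie in $R_{\mathsf h}$ and $R_{\mathsf v}$, so the types of the points $g(i,j)$ form a tiling. All points $g(0,j)$ satisfy $q$, and hence $\mu x.(t_0\vee[\mathsf v]x)$. So infinitely many of them satisfy $t_0$.
\end{proof}

Least filtrations preserve converses, so the theorem remains true if every action is given a converse.

\section{Future research}

We end with some questions that these results suggest.
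\begin{itemize}
\item For which axioms of width one is $\Koz(L)$ itself complete? Theorem \ref{t:park} shows that some restriction is needed. The density axiom is a natural test case.
\item Can stage variables be replaced by a natural rule in the pure language, independent of $L$, for which Theorems \ref{t:main} and \ref{t:fusion} still hold?
\item Theorem \ref{t:two} rules out a general result for width two, while Proposition \ref{p:programs} and Theorem \ref{t:fusion} reach some logics beyond width one. It would be good to have a single syntactic class that accounts for these as well.
\item Does Theorem \ref{t:main} extend to languages with nominals? One approach would be to keep the configurations of the named points in every position of the gluing game.
\end{itemize}

\end{document}
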